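# A Short Convergence Proof for the Spline Transformations of Transformed Partial Least Squares

Claude

*Autonomous unpublished manuscript*

*Abstract:* Transformed partial least squares replaces each response by a spline transformation that maximizes its squared covariances with the covariates. For $n$ observations, $p$ covariates, $q$ responses and about $J$ knots, Zhu, Zhu and Li (2007) stated that the maximized criterion converges at the rate $J^{9/4}(pq)^{3/2}/\sqrt n$ and that its maximizer is consistent. We give a short proof by writing a transformation as an integral of step functions. The proof allows data-dependent knots and gives the smaller rate $Jpq/\sqrt n$ when $J^2q=o(n)$. It needs bounded covariate variances, and response densities bounded away from zero and infinity on an interval. The density condition is absent from the original statement, but follows from two properties of the basis used in the original argument. For a fixed distribution, the estimator is consistent when the limiting maximizer is unique up to signs. If the coefficient vectors are normalized instead of the variances, the rate $J^{3/2}pq/\sqrt n$ holds for $J\le n$ with no condition on the responses.

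*Key words and phrases:* Consistency, convergence rate, partial least squares regression, random knots, spline, transformation.

## 1. Introduction

This note is prompted by the main theorem of Zhu, Zhu and Li (2007), referred to as ZZL below. To relate the yields of three crops to seventeen collinear weather measurements, they transformed each response and then applied partial least squares. The transformations $\boldsymbol H$ maximize a sum $\hat C(\boldsymbol H)$ of squared sample covariances over a class $\mathcal H_{bs}^q$ of splines. Let $C$ be the population criterion. Their Theorem 2 states that, if the covariates have finite fourth moments and $J^{9/4}(pq)^{3/2}=o(\sqrt n)$, then

$$\max_{\mathcal H_{bs}^q}\hat C-\max_{\mathcal H_{bs}^q}C=O_p\Big(\frac{J^{9/4}(pq)^{3/2}}{\sqrt n}\Big).\tag{1.1}$$

It also states that, given uniqueness, the estimator approaches the best spline transformation, and hence the unrestricted maximizer of $C$.

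The only proof we know of is that of ZZL. It expands the criterion in a basis, controls each of $(J+2)pq$ covariances by a fourth-moment estimate, takes a union bound, and sums over $(J+2)^2pq$ products. It treats the knots as nonrandom, although they are sample quantiles, and it presupposes a bound on the spline coefficients. It ends at (1.1) and does not treat the maximizers.

Several related problems have been studied. Burman (1991) obtained rates for spline estimators of optimal transformations, and Zhu and Yu (2007) treated spline estimation in sliced inverse regression. The usual analysis of series estimators passes through the Gram matrix of the basis, see Newey (1997). Cattaneo, Crump, Farrell and Feng (2024) carried out such an analysis with knots at sample quantiles.

Another line of work bounds a sampling error by the smoothness of a function times a random variable that does not depend on the function. Koksma's inequality is the classical example (Kuipers and Niederreiter (1974, Chap. 2)). Closest to our argument is Lemma 1 of Eggermont and LaRiccia (2006), which uses this device for smoothing splines. Fukumizu, Bach and Gretton (2007) used an operator form of it for kernel canonical correlation. Writing a covariance as an integral of covariances of indicators goes back to Hoeffding, see Lehmann (1966).

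Our contribution is to observe that this known device removes the basis from the proof of (1.1). The sampling error of $\mathrm{Cov}(\boldsymbol X,h(Y_i))$ is at most $\|h'\|_2$ times one random variable of order $\sqrt{p/n}$, and a standardized spline has $\|h'\|_2=O(J)$. The first bound holds for all $h$ at once, so it applies to random knots as it stands. Neither fourth moments nor stability properties of B-splines enter.

The printed theorem has to be made precise in two places. We state a density condition that ZZL use implicitly and, when $J\to\infty$, we take uniqueness among all square integrable transformations. Section 2 gives the setting and Section 3 the results. Section 4 justifies the two specifications. The proofs are in the Appendix.

## 2. Selection and Estimation of the Transformations

We observe $n$ independent copies of $(\boldsymbol X,\boldsymbol Y)$, where $\boldsymbol X\in R^p$ and, after rescaling, $\boldsymbol Y\in[0,1]^q$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2[0,1]$. For $\boldsymbol H=(h_1,\ldots,h_q)$, the criterion of ZZL is

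$$C(\boldsymbol H)=\sum_{i=1}^qC_i(h_i),\qquad C_i(h)=|\gamma_i(h)|^2,\qquad \gamma_i(h)=\mathrm{Cov}(\boldsymbol X,h(Y_i)).$$

Sample covariances, with divisor $n$, define $\hat\gamma_i$, $\hat C_i$ and $\hat C$. If $h$ depends on the data, population moments are computed with $h$ held fixed.

The criterion ignores additive constants and signs. We therefore identify functions that differ by a constant. The square integrable functions of $Y_i$ then form a Hilbert space $\mathcal L_i$, whose inner product $\langle\cdot,\cdot\rangle$ is the covariance and whose norm $\|\cdot\|$ is the standard deviation. Uniqueness always means uniqueness up to the signs of the components, and distance is measured by

$$d(\boldsymbol H,\boldsymbol G)=\max_i\min_{\pm}\|h_i\pm g_i\|.$$

Let $\boldsymbol H_0$ maximize $C$ over all $h_i\in\mathcal L_i$ of variance one. Continuous functions are dense in $\mathcal L_i$, so a maximizer over continuous functions, as in ZZL, is such an $\boldsymbol H_0$.

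Let $\mathcal S_i$ be the space of cubic splines with knots $0=r_{i0}<\cdots<r_{iJ}=1$, where $r_{ik}$ is the $\lceil nk/J\rceil$th order statistic of the $i$th response for $0<k<J$. We put no knot at the largest observation, since that would only add a function vanishing on the data. Modulo constants, a basis of $\mathcal S_i$ is

$$\boldsymbol\pi_i(y)=\big(y,\ y^2,\ y^3,\ (y-r_{i1})_+^3,\ \ldots,\ (y-r_{i,J-1})_+^3\big)^T.$$

Put $\mathcal H_{bs}^q=\{\boldsymbol H:h_i\in\mathcal S_i,\ \|h_i\|=1\}$, and let $\hat{\boldsymbol H}$ and $\boldsymbol H_J$ maximize $\hat C$ and $C$, respectively, over this class. The eigenvalues of the quadratic form $C_i$ on $\mathcal S_i$ are those of

$$[\mathrm{Cov}(\boldsymbol\pi_i(Y_i))]^{-1}\,\mathrm{Cov}(\boldsymbol\pi_i(Y_i),\boldsymbol X^T)\,\mathrm{Cov}(\boldsymbol X,\boldsymbol\pi_i(Y_i)^T).\tag{2.1}$$

Let $\kappa$ be the minimum over $i$ of the difference between the two largest. Thus $\boldsymbol H_J$ is unique exactly when $\kappa>0$.

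Unless stated otherwise, $J$, $p$, $q$ and the distribution may depend on $n$. The constants in the following conditions do not.

**(C1)** $\mathrm{Var}(X_l)\le\sigma^2$ for all $l$.

**(C2)** Each $Y_i$ has a density $f_i$ with $0<c_0\le f_i\le c_1$ on $[0,1]$.

## 3. Convergence of the Estimators

Our first result covers the three conclusions of Theorem 2 of ZZL.

**Theorem 1.** *Assume (C1), (C2) and $J^2q=o(n)$.*

*(i) We have*
$$\max_{\mathcal H_{bs}^q}\hat C-\max_{\mathcal H_{bs}^q}C=O_p\Big(\frac{Jpq}{\sqrt n}\Big).$$

*(ii) We have $\kappa\,d(\hat{\boldsymbol H},\boldsymbol H_J)^2=O_p(Jpq/\sqrt n)$. In particular, $d(\hat{\boldsymbol H},\boldsymbol H_J)\to0$ in probability if $J$ and the distribution are fixed and the spline maximizer of $C$ is unique when the knots are at the population quantiles.*

*(iii) If the distribution is fixed, $J\to\infty$ and $\boldsymbol H_0$ is unique, then $d(\hat{\boldsymbol H},\boldsymbol H_J)\to0$ and $d(\hat{\boldsymbol H},\boldsymbol H_0)\to0$ in probability.*

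*The same conclusions hold if $\hat C$ is maximized over splines of sample variance one, as is done in computation.*

**Remark 1.** The moment and growth conditions of ZZL imply (C1) and $J^2q=o(n)$, and part (i) implies (1.1). It also confirms their suspicion that the rate in (1.1) is not optimal. We do not claim that ours is.

ZZL compute with the functions

$$B_{ik}(y)=S_3\big(J(y-r_{ik})\big),\qquad k=0,\ldots,J+1,\tag{3.1}$$

where $S_3$ is the cubic B-spline with knots $-2,\ldots,2$, and the centers are the two endpoints and the $k/J$ sample quantiles. These are the B-splines of the partition only if the spacing is $1/J$. For this reason Theorem 1 is stated for $\mathcal S_i$, the space to which spline approximation theory applies. The next result treats (3.1) literally, with unit coefficient vectors, a normalization that also appears in the Appendix of ZZL. It needs no condition on the responses.

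**Theorem 2.** *Assume (C1) and $J\le n$. Let the centers in (3.1) be arbitrary, possibly data-dependent, and let $\mathcal B^q$ consist of all $\boldsymbol H$ with $h_i=\sum_k\theta_{ik}B_{ik}$ and $|\boldsymbol\theta_i|=1$. Then*

$$\sup_{\mathcal B^q}|\hat C-C|=O_p\Big(\frac{J^{3/2}pq}{\sqrt n}\Big).$$

*The same bound holds for the difference of the maxima, and for $\kappa^*\max_i\min_\pm|\hat{\boldsymbol\theta}_i\pm\boldsymbol\theta_i^*|^2$. Here $\hat{\boldsymbol\theta}_i$ and $\boldsymbol\theta_i^*$ maximize $\hat C_i$ and $C_i$, and $\kappa^*$ is defined like $\kappa$ with $C_i$ viewed as a quadratic form in $\boldsymbol\theta_i$.*

## 4. Further Discussion

This section concerns only the hypotheses. Nothing in it is used to prove the theorems.

### 4.1. The density condition

ZZL rely on two properties of (3.1). Their uniform approximation statement requires the supports of the $B_{ik}$ to cover $[0,1]$, and their proof uses $E B_{ik}(Y_i)\le c/J$. Together these imply (C2).

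Indeed, fix the distribution, let $J\to\infty$ with $J^2=o(n)$, and suppose both properties hold with probability tending to one. By (F1) of the Appendix, the empirical and true probabilities of intervals differ by $o_p(1/J)$, uniformly. The first property puts consecutive centers at most $4/J$ apart. An interval $I$ then has empirical probability at least $|I|/4-O(1/J)$, so $P(Y_i\in I)\ge|I|/4$.

Next take an interval of length $1/J$. If it contains a center $r_{ik}$, then $B_{ik}\ge1/6$ on it, and its probability is at most $6c/J$. Otherwise its empirical probability is at most $1/J$, and its probability at most $2/J$. Since $J$ is arbitrarily large, $Y_i$ has a density between $1/4$ and $\max(6c,2)$.

Condition (C2) cannot simply be deleted from Theorem 1, even at the rate (1.1). The distribution in the following example depends on $n$, and we make no such claim for a fixed distribution.

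**Example 1.** Take $p=q=1$, $2\le J\le\log n$ and $\epsilon=n^{-3/4}$. Let $Y$ be uniform on $[0,\epsilon]$ with probability $1-\epsilon^2$, and uniform on $[1/2,1]$ otherwise. Put

$$U=\epsilon^{-1}YI(Y\le\epsilon),\qquad W=\epsilon^{-1}YI(Y>\epsilon),\qquad X^\pm=U\pm\epsilon^{1/2}W.$$

Then $E(X^\pm)^4\le2$. With probability tending to one no response exceeds $\epsilon$, so $X^+$ and $X^-$ give the same sample maximum.

Let $\Pi$ be the orthogonal projection on the spline space. Since $U+W$ is a spline, $\Pi U=U+W-\Pi W$. The population maxima $\|\Pi X^\pm\|^2$ therefore differ by

$$4\epsilon^{1/2}\langle\Pi U,W\rangle=4\epsilon^{1/2}\big\{\|W-\Pi W\|^2+O(\epsilon)\big\}.$$

For a spline $s$ with last cubic piece $Q$, the interval $[1/2,1]$ contributes $2\int_{1/2}^1(y-\epsilon Q)^2dy$ to $E\{W-s(Y)\}^2$. By equivalence of norms on cubics, either this exceeds a positive absolute constant, or $\epsilon Q'\ge1/2$ on $[0,1]$. In the second case the interval $[r_{J-1},\epsilon]$, of length $\{1+o_p(1)\}\epsilon/J$, contributes at least a constant times $J^{-3}$. The population maxima thus differ by at least a constant times $n^{-3/8}J^{-3}$, and (1.1) fails for one of the two signs.

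### 4.2. The uniqueness condition

When $J\to\infty$, it is not enough that the maximizer be unique in every spline class, even if it is also unique among continuous functions.

**Example 2.** Let $Y$ be uniform and $J=\lceil n^{1/5}\rceil$. Take $\psi=\sum_k\psi_k$, where the $\psi_k$ are smooth, nonnegative, of height one and symmetric about $1/2$, with disjoint supports shrinking to $1/2$. Choose them inductively, together with sample sizes $n_k\uparrow\infty$, as follows. By (F2) of the Appendix, take $n_k$ so large that $\psi_1+\cdots+\psi_k$ is uniformly within $J^{-2}$ of a spline whenever the knot spacings are at most $2/J$. Then give all later supports total length at most $n_k^{-2}$.

Let $m_1$ and $m_2$ be the standardized versions of $y$ and $\psi$, which are uncorrelated, and let $\boldsymbol X=(m_1(Y),m_2(Y))^T$. The maximizers of $C$ are the unit vectors in the span of $m_1$ and $m_2$. Only $\pm m_1$ are continuous, and they are splines. So the printed hypotheses of ZZL hold.

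Let $\hat h$ be the estimator of sample variance one. Then $\boldsymbol v=\hat\gamma(\hat h)$ is an eigenvector of the sample covariance matrix $G$ of the least squares spline fits to $\boldsymbol X$. Hence

$$G_{12}(v_1^2-v_2^2)=(G_{11}-G_{22})v_1v_2.$$

Along $n_k$ we have $G=\widehat{\mathrm{Cov}}(\boldsymbol X)+O_p(J^{-4})$. Thus $\sqrt n(G-I)$ is bounded in probability, and $\sqrt nG_{12}$ has a nondegenerate normal limit. If $\hat h$ approached $\pm m_1$, then Lemma 1 and (A.2) would make $\boldsymbol v$ approach $(\pm1,0)^T$. The last display would give $\sqrt nG_{12}\to0$ in probability, a contradiction.

## Appendix

We use two standard facts.

**(F1)** If $\Delta_i$ is the uniform distance between the empirical and true distribution functions $\hat F_i$ and $F_i$ of $Y_i$, then $P(\Delta_i>t)\le2e^{-2nt^2}$ for $t>0$ (Massart (1990)). Hence $E\Delta_i^2\le1/n$.

**(F2)** If $u\in C^4[0,1]$ and the knot spacings are at most $\ell$, then some cubic spline is uniformly within $A\ell^4\sup|u^{(4)}|$ of $u$, where $A$ is an absolute constant (de Boor (2001, Chap. XII)).

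The letter $K$ denotes constants depending only on $\sigma$, $c_0$ and $c_1$.

**Lemma 1.** *Under (C1) there are random variables $\delta_i$ with $E\delta_i^2\le p\sigma^2/n$ such that, simultaneously for all Lipschitz functions $h$,*

$$|\hat\gamma_i(h)-\gamma_i(h)|\le\delta_i\|h'\|_2.$$

**Proof.** Put $u_t(y)=I(y>t)-1/2$ and $D(t)=\hat\gamma_i(u_t)-\gamma_i(u_t)$. Up to a constant, $h=\int_0^1h'(t)u_t\,dt$. Hence

$$\hat\gamma_i(h)-\gamma_i(h)=\int_0^1h'(t)D(t)\,dt,$$

and the Cauchy–Schwarz inequality gives the bound with $\delta_i^2=\int_0^1|D(t)|^2dt$. We may assume $E\boldsymbol X=0$. With bars denoting sample means,

$$D(t)=\big\{\overline{\boldsymbol Xu_t}-E(\boldsymbol Xu_t)\big\}-\bar{\boldsymbol X}\,\bar u_t .$$

Since $|u_t|=1/2$, each of the two terms has mean square at most $p\sigma^2/(4n)$. So $E|D(t)|^2\le p\sigma^2/n$. ∎

Because $|\gamma_i(h)|\le\sigma\sqrt p\,\|h\|$, the lemma yields

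$$|\hat C_i(h)-C_i(h)|\le2\sigma\sqrt p\,\delta_i\|h'\|_2\|h\|+\delta_i^2\|h'\|_2^2.\tag{A.1}$$

**Proof of Theorem 1.** (i) By (F1), $E(J\max_i\Delta_i)^2\le J^2q/n\to0$. Also $|F_i(r_{ik})-k/J|\le\Delta_i+1/n$. By (C2), with probability tending to one, all knot spacings therefore lie between $1/(2c_1J)$ and $2/(c_0J)$. We work on this event.

For a cubic $Q$ on an interval of length $\ell$, equivalence of norms and rescaling give $\int Q'^2\le K\ell^{-2}\int Q^2$. Apply this to each piece of $h-Eh(Y_i)$, add, and use $f_i\ge c_0$. This gives

$$\|h'\|_2\le KJ\|h\|,\qquad h\in\mathcal S_i.\tag{A.2}$$

By (A.1), every $h\in\mathcal S_i$ with $\|h\|=1$ satisfies

$$|\hat C_i(h)-C_i(h)|\le\varepsilon_i:=K\big(J\sqrt p\,\delta_i+J^2\delta_i^2\big).\tag{A.3}$$

The two maxima differ by at most $\sum_i\varepsilon_i$, whose expectation is $O(Jpq/\sqrt n)$. This proves (i).

(ii) The form $C_i$ is bounded, nonnegative and of rank at most $p$. On a closed subspace of $\mathcal L_i$, let $\lambda_1\ge\lambda_2$ be its two largest eigenvalues and let $e$ be a unit maximizer. Every unit vector $h$ in the subspace has $C_i(h)\le\lambda_2+(\lambda_1-\lambda_2)\langle h,e\rangle^2$. Since $\min_\pm\|h\pm e\|^2\le2(1-\langle h,e\rangle^2)$, we obtain the familiar inequality

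$$(\lambda_1-\lambda_2)\min_\pm\|h\pm e\|^2\le2\{C_i(e)-C_i(h)\}.\tag{A.4}$$

The criteria are maximized componentwise, so (A.3) gives

$$0\le C_i(h_{J,i})-C_i(\hat h_i)\le2\varepsilon_i.\tag{A.5}$$

Applying (A.4) on $\mathcal S_i$, we get $\kappa\,d(\hat{\boldsymbol H},\boldsymbol H_J)^2\le4\sum_i\varepsilon_i$.

If $J$ and the distribution are fixed, the knots converge in probability to the population quantiles. There $\mathrm{Cov}(\boldsymbol\pi_i(Y_i))$ is nonsingular, so (2.1) is continuous in the knots. Hence $\kappa$ converges in probability to its value at the population quantiles, which is positive by assumption.

(iii) Smooth functions are dense in $\mathcal L_i$, and the knot spacings tend to zero. By (F2), the distance from $h_{0,i}$ to the unit sphere of $\mathcal S_i$ tends to zero in probability. Hence $C_i(h_{J,i})\to C_i(h_{0,i})$ and, by (A.5), $C_i(\hat h_i)\to C_i(h_{0,i})$. Now apply (A.4) on $\mathcal L_i$, where uniqueness means $\lambda_1>\lambda_2$. Both $\boldsymbol H_J$ and $\hat{\boldsymbol H}$ converge to $\boldsymbol H_0$ in the distance $d$, which proves (iii).

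Finally, let $\hat v_i(h)$ be the sample variance of $h(Y_i)$. Sample standardization amounts to maximizing $\hat C_i/\hat v_i$ over $\|h\|=1$ and then rescaling. Integration by parts gives $|\int u\,d(\hat F_i-F_i)|\le\Delta_i\int|u'|$. Take $u=h^2$ and $u=h$, where $h\in\mathcal S_i$ has mean zero and variance one. By (A.2), with probability tending to one,

$$|\hat v_i(h)-1|\le2\Delta_i\|h\|_2\|h'\|_2+\Delta_i^2\|h'\|_2^2\le KJ\Delta_i\le\tfrac12$$

for all $i$ and all such $h$. Thus (A.3) holds for $\hat C_i/\hat v_i$ with $\varepsilon_i$ replaced by $2\varepsilon_i+KpJ\Delta_i$, whose expectation is again $O(Jp/\sqrt n)$. Rescaling moves $\hat h_i$ by at most $KJ\Delta_i$, and $\kappa\le p\sigma^2$. All three conclusions follow as before. ∎

**Proof of Theorem 2.** Wherever the centers lie, $0\le B_{ik}\le1$ and $\|B_{ik}'\|_2^2\le J\int S_3'^2$. Since $\sum_k|\theta_{ik}|\le\sqrt{J+2}$, we have $\|h_i\|=O(\sqrt J)$ and $\|h_i'\|_2=O(J)$ uniformly on $\mathcal B^q$, with absolute constants. Summing (A.1) over $i$ bounds $\sum_i\sup|\hat C_i-C_i|$ by a random variable with expectation

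$$O\Big(\frac{J^{3/2}pq}{\sqrt n}+\frac{J^2pq}{n}\Big)=O\Big(\frac{J^{3/2}pq}{\sqrt n}\Big).$$

This bounds both the supremum and the difference of the maxima. For the maximizers, apply the argument of (A.4) and (A.5) in $R^{J+2}$ with its Euclidean norm. ∎
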